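\documentclass{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand*\dif{\mathop{}\!\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Op}{O_{\Prob}}
\newcommand{\op}{o_{\Prob}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[The effective degree of the Bernstein likelihood estimator]{The effective degree of the Bernstein likelihood estimator for locally stationary Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
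Deschatre, Gruet and Lotz estimate the time-dependent reproduction rate of a Hawkes process observed on $[0,T]$ by maximum likelihood over Bernstein polynomials of fixed degree $d$ with non-negative coefficients, and test its constancy with a $\chi^2(d)$ likelihood ratio. We determine what this procedure does when $d\to\infty$ with $d\le T^{1/2-\varepsilon}$. The process is subcritical, multivariate and possibly non-linear, and its baseline and kernel depend smoothly on an identifiable interior parameter. The fit uses only an explicit number $D$ of its degrees of freedom, with $D\sim(d\log(T/\sqrt d))^{1/2}$ when $d\gg\log T$. Under the null hypothesis, the statistic is asymptotically normal with centre $(1+o(1))D$ and variance $2D$. The $\chi^2(d)$ calibration is correct if and only if $d\le\log_4T+o(\sqrt{\log T}\log\log T)$. Up to powers of $\log\log T$, a $\chi^2(D)$ calibration is correct below $d=(\log T)^3$, while above this order, for coefficients in a cube, no calibration free of the nuisance parameters is exact in general. For suitable $d$, the estimator attains the minimax rate for positive reproduction rates of any H\"older smoothness $\beta>3/2$, and it is efficient for the parameter and for the mean reproduction rate. The same effective degree governs Gaussian white noise and density estimation by Bernstein mixtures.

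\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}: 62G10, 62G20, 62M09, 60G55.

\noindent\textbf{Keywords}: Hawkes processes, locally stationary process, Bernstein polynomials, sieve maximum likelihood, Wilks phenomenon.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
In a Hawkes process, events either arrive from outside or are triggered by earlier events. In the locally stationary version of the model \cite{RSS}, the balance between these two sources changes during the observation period. Deschatre, Gruet and Lotz \cite{DGL} study the intensity
\[
\lambda_{k,t}=\Phi_k\Big[\mu_k\big(\tfrac tT,\eta\big)+g\big(\tfrac tT\big)\sum_{l=1}^K\int_{[0,t)}\varphi_{kl}(t-s,\eta)\dif N_{l,s}\Big],\qquad t\in[0,T],
\]
where $\eta$ is finite-dimensional and the function $g$ is the reproduction rate. They maximise the likelihood over
\begin{equation}\label{eq:bern}
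g=S\varpi:=\sum_{i=0}^d\varpi_iB_{i,d},\qquad B_{i,d}(x)=\binom di x^i(1-x)^{d-i},\qquad\varpi_i\ge0 .
\end{equation}
For fixed $d$, they show that the likelihood ratio for the hypothesis that $g$ is constant has a $\chi^2(d)$ limit.

A fixed degree cannot recover a general $g$, and \cite{DGL} leaves three matters open. The first is whether the estimator converges when $d$ grows with $T$. The second is how well it then estimates $\int_0^1g$. The third is an anomaly in the simulations: at $T=10^4$ the test already misbehaves for $d=5$, because the fitted coefficients reach the boundary of their domain.

The usual theory of sieves does not answer these questions. It treats an interior point of a $(d+1)$-dimensional model as having $d+1$ free directions. The Bernstein basis is so badly conditioned that this fails at logarithmic degree. Beyond that degree, the constraints determine the complexity of the fit.

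\subsection{Contributions}
The central quantity of this article is the \emph{effective degree}
\begin{equation}\label{eq:D}
D=\max\big\{j\le d:\ T\sigma_j^2\ge\sqrt d\big\},\qquad
\sigma_j^2=\binom{2d+1}{d-j}\Big/\binom{2d+1}{d}.
\end{equation}
It equals $d$ until $d$ reaches $\log_4T+O(1)$, and
\begin{equation}\label{eq:Dasymp}
D\sim\sqrt{d\log(T/\sqrt d)}\qquad\text{when }d/\log T\to\infty .
\end{equation}
For instance, $T=10^4$ and $d=100$ give $D=25$. The following results hold for $d\to\infty$ with $d\le T^{1/2-\varepsilon}$, under the smoothness, stability and identifiability conditions of Section~\ref{sec:model}.

Theorem~\ref{thm:est} concerns estimation of a positive $g$ with H\"older exponent $\beta>3/2$. Once the bias is negligible, the Bernstein estimator of degree $d$ is equivalent in $L^2$ to the polynomial estimator of degree $D$ with unconstrained coefficients. This gives its squared error with the exact constant. For $d\asymp T^{2/(2\beta+1)}/\log T$, it attains the minimax rate, with no logarithmic loss and no saturation in $\beta$. The estimators of $\eta$ and $\int_0^1g$ are $\sqrt T$-normal with the efficient variance.

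Theorems~\ref{thm:null} and~\ref{thm:wilks} concern the test. Under the null hypothesis the statistic is asymptotically normal, with centre $(1+o(1))D$ and variance $2D$. Its calibration goes through three regimes. With $\ell=\log T$, they are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Degree & Calibration\\\hline
$d\le\log_4T+o(\sqrt\ell\log\ell)$ & $\chi^2(d)$ is correct, and only in this range\\
$d\ll\ell^3/(\log\ell)^4$ & $\chi^2(D)$ is correct\\
$d\gg\ell^3(\log\ell)^2$, coefficients in a cube & the critical value depends in general on $\eta$
\end{tabular}
\end{center}
Proposition~\ref{prop:test} gives a remedy. If one constrains the values of the polynomial and not its coefficients, the $\chi^2$ calibration holds up to degree $T^{1/4-\varepsilon}$, and the test attains the minimax separation rate for $\beta>7/4$.

These results rest on a theorem in Gaussian white noise, Theorem~\ref{thm:gauss}, which does not involve point processes. We also apply it to density estimation.

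\subsection{Relation to other works and principle of the proof}
Parametric likelihood theory for non-stationary Hawkes processes is developed in \cite{KCD,DGL}, and boundary effects in fixed dimension in \cite{Lotz}. Local estimators are studied in \cite{CP,MM}, and semiparametric efficiency for stationary processes in \cite{DR}. The term \emph{Wilks phenomenon}, for a null law free of nuisance parameters, is from \cite{FZZ}.

For the Bernstein likelihood estimator of a twice differentiable density, Ghosal \cite{Gh} proves the rate $T^{-1/3}$ up to logarithms. Rousseau \cite{Ro} obtains minimax rates up to logarithms for Bayesian mixtures of more general beta densities. Lorentz \cite{Lo} showed that polynomials with positive Bernstein coefficients approximate positive functions without saturation. That positivity regularises mixture likelihoods is known: see \cite{PW} for the number of fitted components and \cite{JZ,ZV} for the size of the likelihood ratio. In the Gaussian model, normal limits for likelihood ratios under general convex constraints are given in \cite{HSS}. We know of no earlier work that identifies the effective dimension of the Bernstein sieve with its constant, or either of the two thresholds above.

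The numbers $\sigma_j$ are the singular values of $S$. Their squares are the eigenvalues of the Bernstein--Durrmeyer operator, found by Derriennic \cite{De}. We show that non-negative coefficients cannot fit noise at degrees slightly above $D$, and that they fit it exactly on a subspace of dimension slightly below $D$. The tools are a discrete form of Sonin's energy argument for orthogonal polynomials, and the classical fact that a polynomial with high-order zeros at the endpoints is small near them. As in \cite{HSS}, the fluctuations are then controlled through the gradient of a squared distance. The passage to Hawkes processes uses a quantitative form of the Poisson coupling of \cite{BM,KCD,DGL} and a Skorokhod embedding of the score.

\section{Setting}

\subsection{Model and assumptions}\label{sec:model}
Fix $K\ge1$, $M>0$ and a compact convex set $\Gamma\subset\R^p$ whose interior contains the true parameter $\eta^*$. We write $\eta=(\eta_1,\eta_2)$, where the baseline depends on $\eta_1$ and the kernel on $\eta_2$. For $v=(\eta,y)\in\Gamma\times[0,M]$, let
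\[
\lambda_{k,t}(v)=\Phi_k\Big[\mu_k\big(\tfrac tT,\eta_1\big)+y\sum_{l=1}^K\int_{[0,t)}\varphi_{kl}(t-s,\eta_2)\dif N_{l,s}\Big].
\]
The observed process has intensity $\lambda_{k,t}(v^*(t/T))$, where $v^*(x)=(\eta^*,g^*(x))$. The log-likelihood is
\[
\cL(\eta,g)=\int_0^T\mathfrak l\big(\dif t,(\eta,g(t/T))\big),\qquad
\mathfrak l(\dif t,v)=\sum_k\big\{\log\lambda_{k,t}(v)\dif N_{k,t}-\lambda_{k,t}(v)\dif t\big\}.
\]
We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $\cP_j$ for the polynomials of degree at most $j$. The letters $c,C$ denote positive constants independent of $T$.

\begin{assumption}[Regularity]\label{ass:reg}
Each $\Phi_k:\R_+\to\R_+$ is smooth, $c\le\Phi_k'\le1$, and its higher derivatives are bounded. Each $\mu_k$ is smooth and positive on $[0,1]\times\Gamma$. The $\varphi_{kl}$ are non-negative and smooth in $\eta_2$. For some $\varsigma>0$ and every multi-index $\alpha$,
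$\sup_\Gamma|\partial_\eta^\alpha\varphi_{kl}(t,\eta_2)|\le C_\alpha(1+t)^{-2-2\varsigma}$.
\end{assumption}

\begin{assumption}[Stability]\label{ass:stab}
The function $g^*$ is $C^1$ and takes its values in $[g_-,g_+]\subset(0,M)$. The matrix $g_+\int_0^\infty\varphi(t,\eta_2^*)\dif t$ has spectral radius less than one.
\end{assumption}

\begin{assumption}[Identifiability]\label{ass:id}
For some $A<\infty$, all $\eta\in\Gamma$ and all $y\ge0$,
\[
\|\mu(\cdot,\eta_1)-\mu(\cdot,\eta_1^*)\|\ge c|\eta_1-\eta_1^*|,\qquad
\|y\varphi(\cdot,\eta_2)-\varphi(\cdot,\eta_2^*)\|_{L^2[0,A]}\ge c\big(|y-1|+|\eta_2-\eta_2^*|\big).
\]
\end{assumption}

\begin{remark}
These conditions are stronger than those of \cite{DGL}. Assumptions~\ref{ass:reg} and~\ref{ass:id} hold, for example, for linear processes with positive polynomial baselines and kernels $\alpha_{kl}\kappa e^{-\kappa t}$, normalised by $\alpha_{11}=1$, with the free $\alpha_{kl}$ and $\kappa$ in compact subintervals of $(0,\infty)$.
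\end{remark}

For $x\in[0,1]$, let $N^x$ be the stationary process with baseline $\mu(x,\eta_1^*)$ and kernel $g^*(x)\varphi(\cdot,\eta_2^*)$; see \cite{BM}. Let $\lambda_k^x(v)$ be given by the formula for $\lambda_{k,t}(v)$, with $x$ in place of $t/T$ and the whole past of $N^x$ at time $0$ in place of that of $N$. The local information is
\[
I(x)=\sum_k\E\Big[\frac{\nabla\lambda_k^x(\nabla\lambda_k^x)^\top}{\lambda_k^x}\big(v^*(x)\big)\Big].
\]
From its blocks we form
\[
w=I_{yy},\qquad b=I_{\eta y}/w,\qquad\tilde I=\int_0^1\big(I_{\eta\eta}-w\,bb^\top\big)\dif x,\qquad\|f\|_w^2=\int_0^1f^2w .
\]
Lemma~\ref{lem:id} shows that $c\le w\le C$ and that $\tilde I$ is positive definite.

\subsection{Asymptotics of the \textsc{mle}}
Fix $\varepsilon>0$, and let the degree satisfy
\begin{equation}\label{eq:range}
d=d_T\to\infty,\qquad d\le T^{1/2-\varepsilon}.
\end{equation}
The Bernstein sieve is $\cG_d=S(\Xi_d)$, where $\Xi_d$ is any closed convex set such that
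\begin{equation}\label{eq:Xi}
[0,M]^{d+1}\subset\Xi_d\subset\{\varpi\in\R_+^{d+1}:\ S\varpi\le M\text{ on }[0,1]\}.
\end{equation}
The upper bound may thus be placed on the coefficients or only on the function. Let $(\hat\eta,\hat g)$ be any maximiser of $\cL$ over $\Gamma\times\cG_d$. For comparison, let $\tilde\cG_q=\{g\in\cP_q:0\le g\le M\}$, and let $\tilde g_q$ be the second component of any maximiser over $\Gamma\times\tilde\cG_q$.

\begin{theorem}\label{thm:est}
Suppose that Assumptions~\ref{ass:reg} to~\ref{ass:id} and \eqref{eq:range} hold, that $g^*\in C^\beta[0,1]$ with $\beta>3/2$, and that $d\log T\ge cT^{2/(2\beta+1)}$.
\begin{enumerate}
\item[(i)] $\|\hat g-g^*\|^2=\Op(D/T)$. If $d\log T\asymp T^{2/(2\beta+1)}$, this is the minimax rate $T^{-2\beta/(2\beta+1)}$.
\item[(ii)] If $d\log T\gg T^{2/(2\beta+1)}$, then, in probability,
\[
\frac TD\|\hat g-g^*\|_w^2\to1,\qquad\frac TD\|\hat g-\tilde g_D\|^2\to0 .
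\]
\item[(iii)] For every $z\in\R^p$ and every Lipschitz function $f$, with $\tilde z=z-\int_0^1fb$,
\[
\sqrt T\Big(z\cdot(\hat\eta-\eta^*)+\int_0^1f(\hat g-g^*)\Big)\to\mathcal N\Big(0,\ \int_0^1\frac{f^2}w+\tilde z^\top\tilde I^{-1}\tilde z\Big)
\]
in law. This variance is the supremum of the Cram\'er--Rao bounds of the one-dimensional submodels.
\end{enumerate}
\end{theorem}

Taking $z=0$ and $f=1$ in (iii) shows that the global estimator of $\int_0^1g$ attains the information bound without any bias correction.

\subsection{Testing for time-invariance of the reproduction rate}

\begin{definition}
The likelihood ratio statistic for the hypothesis that $g$ is constant is
\[
\Lambda_T^d=2\Big\{\max_{\Gamma\times\cG_d}\cL-\max_{\eta\in\Gamma,\ \gamma\in[0,M]}\cL(\eta,\gamma)\Big\}.
\]
We write $\tilde\Lambda_T^q$ for the same statistic with $\tilde\cG_q$ in place of $\cG_d$.
\end{definition}

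Throughout, $\ell=\log T$ and $\Delta=1+D\log\ell/\ell$, so that $\Delta=o(D)$. We fix a level $\alpha\in(0,1)$ and write $\chi^2_{1-\alpha}(j)$ for the corresponding quantile.

\begin{theorem}\label{thm:null}
Suppose that Assumptions~\ref{ass:reg} to~\ref{ass:id} and \eqref{eq:range} hold and that $g^*$ is constant. There are deterministic numbers $\bar\Lambda_T=D+O(\Delta)$, depending on $(\eta^*,g^*)$, such that
\[
\frac{\Lambda_T^d-\bar\Lambda_T}{\sqrt{2D}}\to\mathcal N(0,1)
\]
in law. In particular, $\Lambda_T^d/D\to1$ in probability.
\end{theorem}

\begin{theorem}\label{thm:wilks}
Work in the setting of Theorem~\ref{thm:null}.
\begin{enumerate}
\item[(i)] $\Prob(\Lambda_T^d>\chi^2_{1-\alpha}(d))\to\alpha$ if and only if $(d-\log_4T)_+=o(\sqrt\ell\log\ell)$. If $d/\ell\to\infty$, this probability tends to $0$.
\item[(ii)] If $d\ll\ell^3/(\log\ell)^4$, then $\Prob(\Lambda_T^d>\chi^2_{1-\alpha}(D))\to\alpha$.
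\item[(iii)] Let $\Xi_d=[0,M]^{d+1}$ and $d\gg\ell^3(\log\ell)^2$. Consider two null parameters that satisfy the assumptions, have the same $g^*$, and have constant informations $w_1<w_2$. If deterministic critical values give a rejection probability tending to $\alpha$ under the first, then the rejection probability tends to $1$ under the second.
\end{enumerate}
\end{theorem}

\begin{remark}
Case (iii) occurs in the simplest model, $\lambda_t=\mu+g\int\kappa e^{-\kappa(t-s)}\dif N_s$. Doubling $(\mu,\kappa)$ runs the process twice as fast and doubles $w$.
\end{remark}

\begin{remark}
At $T=10^4$ one has $\log_4T\approx6.6$. This is the order of the degree at which the anomaly of \cite{DGL} appears, although an asymptotic statement cannot locate it exactly.
\end{remark}

For $R>g_+$, let $\mathcal C^\beta(R)$ be the set of functions with values in $[g_-,g_+]$ and $C^\beta$ norm at most $R$.

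\begin{proposition}\label{prop:test}
Suppose that Assumptions~\ref{ass:reg} to~\ref{ass:id} hold, and consider the test that rejects when $\tilde\Lambda_T^q>\chi^2_{1-\alpha}(q)$.
\begin{enumerate}
\item[(i)] If $q\to\infty$ and $q\le T^{1/4-\varepsilon}$, its level tends to $\alpha$.
\item[(ii)] If $\beta>7/4$ and $q\asymp T^{2/(4\beta+1)}$, its power tends to one along every sequence in $\mathcal C^\beta(R)$ whose $L^2$ distance $\rho_T$ to the constants satisfies $\rho_T\gg T^{-2\beta/(4\beta+1)}$.
\item[(iii)] If $\beta>7/4$ and $\rho_T\ll T^{-2\beta/(4\beta+1)}$, every test of asymptotic level $\alpha$ has minimal power at most $\alpha+o(1)$ over the elements of $\mathcal C^\beta(R)$ at distance at least $\rho_T$ from the constants.
\end{enumerate}
\end{proposition}

\section{Application to other models}

\subsection{Gaussian white noise}
Here $w$ is any measurable weight with $c\le w\le C$. Let $\zeta$ be the centred Gaussian process on $L^2[0,1]$ with covariance $\langle f,f'\rangle_w$. For a finite-dimensional subspace $E$, let $\zeta_E\in E$ be defined by $\langle\zeta_E,f\rangle_w=\zeta(f)$ for $f\in E$. We abbreviate $\zeta_{\cP_j}$ to $\zeta_j$, so that $\|\zeta_j\|_w^2$ has the $\chi^2(j+1)$ law.

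Given a compact convex set $\cG$ of polynomials and $g^\circ\in\cG$, put
\begin{equation}\label{eq:gauss}
\cH=\sqrt T(\cG-g^\circ),\qquad G(h)=2\zeta(h)-\|h\|_w^2,\qquad V=\max_{\cH}G=G(\hat h).
\end{equation}
If the signal $g^\circ$ is observed in the noise $T^{-1/2}\zeta$, then $g^\circ+T^{-1/2}\hat h$ is the maximum likelihood estimator over $\cG$, and $V$ is the likelihood ratio statistic.

\begin{theorem}\label{thm:gauss}
Let $d\to\infty$ with $d\le T^{2-\varepsilon}$. Let $\cG=\cG_d$, and suppose that the Bernstein coefficients of $g^\circ$ lie in $[a,M-a]$ for a fixed $a>0$. Then
\[
\E\big|V-\|\zeta_D\|_w^2\big|+\E\|\hat h-\zeta_D\|_w^2=O(\Delta),
\]
and $(V-\E V)/\sqrt{2D}\to\mathcal N(0,1)$ in law.
\end{theorem}

\subsection{Density estimation}
In the next statement the mixture weights are subject to no upper bound, so positivity alone produces the effective degree.

\begin{proposition}\label{prop:density}
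Let $X_1,\dots,X_T$ be independent with a positive density $g^*\in C^\beta[0,1]$, $\beta>3/2$. Let $\hat g$ maximise the likelihood over all mixtures of the densities $(d+1)B_{i,d}$, with $d$ as in Theorem~\ref{thm:est}. Then $\|\hat g-g^*\|^2=\Op(D/T)$. If $d\log T\gg T^{2/(2\beta+1)}$, then both
\[
T\int_0^1\frac{(\hat g-g^*)^2}{g^*}\qquad\text{and}\qquad2\sum_{t=1}^T\log\frac{\hat g(X_t)}{g^*(X_t)}
\]
equal $(1+\op(1))D$.
\end{proposition}

For $\beta=2$ and $d\asymp T^{2/5}/\log T$, this gives $\|\hat g-g^*\|=\Op(T^{-2/5})$, in place of the exponent $1/3$ of \cite{Gh}.

\section{Conclusion}

\subsection{Findings and perspectives}
The nominal degree of a Bernstein fit overstates its complexity once it exceeds $\log_4T$ by a small margin. For estimation this is harmless, provided $d$ is chosen close to the square of the usual sieve dimension. For testing it matters, because the statistic must be centred to within $\sqrt D$, while the nuisance parameters can move its centre by about $D/\log T$. These two quantities cross at $d\approx(\log T)^3$.

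We have not treated degrees beyond $T^{1/2-\varepsilon}$ outside the Gaussian model, nonparametric baselines, or nuisance parameters on the boundary. The second threshold is located only up to powers of $\log\log T$. We also do not know whether $\Lambda_T^d$ itself, once exactly centred, attains the separation rate of Proposition~\ref{prop:test}.

\section{Proofs}

\subsection{Organisation of the proofs and notation}
Sections~\ref{sec:basis} to~\ref{sec:gap} treat the Gaussian problem. Sections~\ref{sec:erg} and~\ref{sec:red} reduce the Hawkes likelihood to it, and Section~\ref{sec:main} concludes. All statements are for large $T$.

Set $n=d+1$, and equip $\R^n$ with the scalar product $n^{-1}\sum_{i=0}^d\varpi_i\varpi_i'$. Let $Q_0,\dots,Q_d$ be the orthonormal polynomials in $i$ for this product, and $L_j$ the orthonormal Legendre polynomials on $[0,1]$, all with positive leading coefficients. We use
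\[
\|L_j\|_\infty^2=2j+1,\qquad\|L_j'\|^2=2j(j+1)(2j+1).
\]
For $P\in\cP_m$ these give $\|P\|_\infty\le(m+1)\|P\|$ and $\|P'\|\le Cm^2\|P\|$. Markov's inequality is $\|P'\|_\infty\le2m^2\|P\|_\infty$.

The $Q_j$ are Hahn polynomials with both parameters zero \cite[\S9.5]{KLS}. With $p_i=i(n-i)$ and $z_i=(2i-d)/n$, they satisfy
\begin{gather}
p_{i+1}\big(Q_j(i+1)-Q_j(i)\big)-p_i\big(Q_j(i)-Q_j(i-1)\big)=-j(j+1)Q_j(i),\label{eq:SL}\\
zQ_j=\pi_{j+1}Q_{j+1}+\pi_jQ_{j-1},\qquad\pi_j^2=\frac{j^2(1-j^2/n^2)}{4j^2-1}\le\frac13 .\label{eq:rec}
\end{gather}
Finally, let $\omega_i^2=n^2/((i+1)(n-i))$, so that $1\le\omega_i^2\le n$.

\subsection{The Bernstein basis}\label{sec:basis}

\begin{lemma}\label{lem:basis}
\begin{enumerate}
\item[(a)] $SQ_j=\sigma_jL_j$ for $j\le d$.
\item[(b)] $Q_j(i)^2\le4(1+j^2/n)\,\omega_i^2$. If $j^2+n\le n^{3/2}$, then also $Q_j(i)^2\le4\omega_i^4$.
\item[(c)] $n^{-1}\sum_i\varpi_i\omega_i\le\pi M$ for every $\varpi\in\Xi_d$.
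\end{enumerate}
\end{lemma}

\begin{proof}
(a) The map $S$ sends $i(i-1)\cdots(i-j+1)$ to $d(d-1)\cdots(d-j+1)x^j$. Its adjoint $(S^*f)(i)=n\int B_{i,d}f$ sends $x^j$ to $\prod_{r=1}^j(i+r)/(n+r)$. Both preserve degrees. Hence $SQ_j$ is orthogonal to $\cP_{j-1}$, and is a positive multiple of $L_j$. The square of the multiple is the leading coefficient of $SS^*x^j$, which is $\prod_{r=1}^j(n-r)/(n+r)=\sigma_j^2$.

(b) The case $j=0$ is clear. Otherwise write $Q=Q_j$, $\nu=j(j+1)$ and
\[
F_i=p_i\big\{p_i(Q(i)-Q(i-1))^2+\nu Q(i)Q(i-1)\big\},\qquad F_0=0 .
\]
Equation \eqref{eq:SL} gives $F_{i+1}-F_i=\nu(p_{i+1}-p_i)Q(i)^2$. Since $|p_{i+1}-p_i|\le n$ and $\sum_iQ(i)^2=n$, we get $F_i\le\nu n^2$. If $p_i\ge\nu/2$, the braces are at least $\nu Q(i)^2/2$, so $Q(i)^2\le2n^2/p_i\le4\omega_i^2$. If $p_i<\nu/2$, then $\omega_i^2\ge n^2/(j^2+n)$, and both bounds follow from $Q(i)^2\le n$.

(c) Under the density $nB_{i,d}$, the mean of $x(1-x)$ is $(i+1)(n-i)/((n+1)(n+2))\le\omega_i^{-2}$. By Jensen's inequality, $\omega_i\le n\int B_{i,d}(x)(x(1-x))^{-1/2}\dif x$. Multiply by $\varpi_i/n\ge0$, sum over $i$, and use $S\varpi\le M$.
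\end{proof}

Put $a_j=-\log\sigma_j^2$. Then $a_j-a_{j-1}=2\operatorname{artanh}(j/n)\ge2j/n$ and $a_d\le d\log4$. Consequently
\begin{equation}\label{eq:aj}
a_j-a_{j'}\ge\frac{j^2-j'^2}n\ge\frac{(j-j')^2}n\quad(j\ge j'),\qquad a_j\le\frac{Cj^2}n,\qquad a_j\sim\frac{j^2}n\quad(1\ll j\ll n).
\end{equation}
This proves \eqref{eq:Dasymp}, and also $D^2\le n\ell$ and $D\asymp\min(d,\sqrt{d\ell})$.

Let $J_-$ and $J_+$ be defined as $D$ in \eqref{eq:D}, with $\sqrt d$ replaced by $\ell^7\sqrt d$ and by $\ell^{-3}\sqrt d$ respectively. Then
\begin{equation}\label{eq:width}
J_-\le D\le J_+,\qquad J_+-J_-=O(\Delta).
\end{equation}
Indeed, if $d\le\ell/2$ the three numbers equal $d$. Otherwise they are all of order $\sqrt{d\ell}$, and $(J_+-J_--1)\,2J_-/n\le10\log\ell$.

\subsection{Proof of Theorem~\ref{thm:gauss}}

\emph{Step 1: noise above degree $J_+$ cannot be fitted.} Let $\Pi$ be the orthogonal projection of $L^2(w)$ on the orthogonal complement of $\cP_{J_+}$, and let $\mathcal R=\sup_{h\in\cH}|\zeta(\Pi h)|$. We show that $\E\mathcal R=O(\Delta)$.

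If $J_+=d$, then $\mathcal R=0$. Otherwise $d>\ell/2$. Write $h=\sqrt TS(\varpi-\varpi^\circ)$, where $g^\circ=S\varpi^\circ$. Lemma~\ref{lem:basis}(a) gives
\[
\zeta(\Pi h)=\frac{\sqrt T}n\sum_i(\varpi_i-\varpi_i^\circ)Y_i,\qquad Y_i=\zeta\Big(\Pi\sum_{j>J_+}\sigma_jQ_j(i)L_j\Big).
\]
By part (c) of the lemma, $\mathcal R\le2\pi M\sqrt T\max_i|Y_i|/\omega_i$. Let $j_0=J_++1$. Since $j_0^2\le Cn\ell$, we have $1+j^2/n\le C\ell\,e^{(j^2-j_0^2)/(2n)}$ for $j\ge j_0$. Part (b) and \eqref{eq:aj} then yield
\[
\Var(Y_i/\omega_i)\le C\sum_{j\ge j_0}\sigma_j^2(1+j^2/n)\le C\ell\sqrt n\,\sigma_{j_0}^2\le\frac{Cd}{T\ell^2}.
\]
The expected maximum of $n$ centred Gaussian variables is at most $C\sqrt{\log n}$ times their largest standard deviation. Hence $\E\mathcal R\le C\sqrt{d/\ell}=O(\Delta)$.

For every $h$, $G(h)=\|\zeta_{J_+}\|_w^2-\|h-\zeta_{J_+}\|_w^2+2\zeta(\Pi h)$. Therefore
\begin{equation}\label{eq:upper}
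V+\|\hat h-\zeta_{J_+}\|_w^2\le\|\zeta_{J_+}\|_w^2+2\mathcal R .
\end{equation}

\emph{Step 2: most noise below degree $J_-$ is fitted exactly.} We construct a subspace $E\subset\cP_{J_-}$ of codimension $O(\Delta)$ such that
\begin{equation}\label{eq:norming}
\max_i|\varpi_i|\le2\max_{i:\ \omega_i^2\le2\ell^4}|\varpi_i|\qquad\text{whenever }S\varpi\in E .
\end{equation}
If $d\le\ell^4$, take $E=\cP_{J_-}$. If $d>\ell^4$, let $s=\lceil D/\ell\rceil$. Let $E$ be the image under $S$ of the vectors $(P(i/d))_i$, where $P\in\cP_{J_-}$ is divisible by $x^s(1-x)^s$. Its codimension is $2s$.

Take such a $P$ with $\|P\|_\infty=1$. The function $t(\vartheta)=P(\sin^2(\vartheta/2))$ is a trigonometric polynomial of degree at most $D$, with zeros of order at least $2s$ at $0$ and $\pi$. Bernstein's inequality gives $\|t^{(r)}\|_\infty\le D^r$. By Taylor's formula, $|t(\vartheta)|\le(eD\vartheta/2s)^{2s}$, and likewise at $\pi$. Thus $|P|$ reaches $1$ at a point $x_0$ with $x_0(1-x_0)\ge c\ell^{-2}$.

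Let $i/d$ be the nearest grid point. Since $1/d\ll\ell^{-2}$, we have $x(1-x)\ge c\ell^{-2}$ between $x_0$ and $i/d$. There $|P'(x)|\le D/\sqrt{x(1-x)}\le CD\ell=o(d)$. Hence $|P(i/d)|\ge1/2$, while $\omega_i^2\le d^2/(i(d-i))\le C\ell^2$. This proves \eqref{eq:norming}.

The $i$th Bernstein coefficient of $\zeta_E/\sqrt T$ is the scalar product in $L^2[0,1]$ of $\zeta_E$ with $T^{-1/2}\sum_{j\le J_-}\sigma_j^{-1}Q_j(i)L_j$. It is a centred Gaussian variable. By Lemma~\ref{lem:basis}(b) and \eqref{eq:aj}, its variance is at most
\[
\frac CT\sum_{j\le J_-}\frac{Q_j(i)^2}{\sigma_j^2}\le\frac{C\ell\,\omega_i^2\sqrt n}{T\sigma_{J_-}^2}\le C\ell^{-6}\omega_i^2 .
\]
Let $\mathcal A$ be the event that all these coefficients lie in $[-a,a]$. By \eqref{eq:norming}, $\Prob(\mathcal A^c)\le2ne^{-c\ell^2}$. On $\mathcal A$ we have $\zeta_E\in\cH$. Since also $0\in\cH$,
\begin{equation}\label{eq:lower}
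V\ge\|\zeta_E\|_w^2\mathbf 1_{\mathcal A},\qquad\E\big[\|\zeta_E\|_w^2\mathbf 1_{\mathcal A}\big]=\dim E-o(1).
\end{equation}

\emph{Step 3: conclusion.} Subtract $\|\zeta_E\|_w^2\mathbf 1_{\mathcal A}$ from both sides of \eqref{eq:upper}. By \eqref{eq:lower}, the left side becomes a sum of two non-negative terms. By \eqref{eq:width}, the right side has mean $O(\Delta)$. As $E\subset\cP_D\subset\cP_{J_+}$, this gives the first assertion.

Next, $V=\|\zeta_d\|_w^2-\operatorname{dist}_w(\zeta_d,\cH)^2$ is a function of the standard Gaussian vector $\zeta_d$, with gradient $2\hat h$. The Gaussian Poincar\'e inequality gives
\[
\Var\big(V-\|\zeta_D\|_w^2\big)\le4\,\E\|\hat h-\zeta_D\|_w^2=o(D).
\]
The normal limit follows from that of the $\chi^2(D+1)$ law.\qed

\subsection{Dependence on the noise level}\label{sec:gap}

\begin{lemma}\label{lem:gap}
Let $\Xi_d=[0,M]^n$, $g^\circ\equiv\gamma\in(0,M)$ and $\ell^3\le d\le\sqrt T$. Let $V_1,V_2$ be the values \eqref{eq:gauss} for two constant weights $w_1<w_2$. Then $\E V_2-\E V_1\ge c\sqrt{d/(\ell\log d)}$.
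\end{lemma}

\begin{proof}
After rescaling, we may take weight $1$ and the sets $\cH_r=\sqrt{Tw_r}(\cG_d-\gamma)$, $r=1,2$, with a common noise $\zeta$. By convexity,
\begin{equation}\label{eq:room}
\cH_2\supset\cH_1+\{\sqrt TS\varpi:\ \max_i|\varpi_i|\le c\}.
\end{equation}
In particular $V_2\ge V_1$. We use the extra room to fit noise in a band of degrees where the maximiser $\hat h$ over $\cH_1$ is small.

Let $W=\lceil\sqrt{d/\ell}\rceil$ and let $\varkappa>0$ be a small constant. Let $J$ be the first index with $T\sigma_J^2\le\varkappa W$. Then $J\asymp\sqrt{d\ell}$, and the increments of $a_j$ are $O(1/W)$ up to $J+W+3$. Hence
\[
c\varkappa W\le T\sigma_j^2\le\varkappa W\qquad(J\le j\le J+W+3).
\]
Until $\varkappa$ is fixed below, constants do not depend on it. By Lemma~\ref{lem:basis}(a), the component of $\hat h$ on the $L_j$ with $j\ge J$ has squared norm at most $Tw_1M^2\sigma_J^2\le C\varkappa W$.

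Put $\xi_j=\zeta(L_j)$, and
\[
Y=(1-z^2)\sum_{j=J+2}^{J+W+1}\xi_jQ_j\in\R^n,\qquad f=\sqrt TSY .
\]
By \eqref{eq:rec}, $Y$ is a combination of $Q_J,\dots,Q_{J+W+3}$. Since $1-z_i^2\le4\omega_i^{-2}$, Lemma~\ref{lem:basis}(b) gives $\Var Y_i\le64W$. With probability tending to one, we therefore have
\[
\max_i|Y_i|\le C\sqrt{W\log d},\qquad\|f\|^2\le2\varkappa W^2,\qquad|\langle\hat h,f\rangle|\le C\varkappa W^{3/2}.
\]
Multiplication by $1-z^2$ has norm at most one. By \eqref{eq:rec}, its diagonal entries in the basis $(Q_j)$ are $1-\pi_j^2-\pi_{j+1}^2\ge1/3$. The quadratic form $\zeta(f)$ in the $\xi_j$ thus has mean at least $c\sqrt\varkappa\,W^{3/2}$ and variance at most $2\varkappa W^2$.

Now fix $\varkappa$ small enough that $\zeta(f)-\langle\hat h,f\rangle\ge cW^{3/2}$ with probability tending to one. Let $t=c'/\sqrt{W\log d}$ with $c'$ small. By \eqref{eq:room}, with probability tending to one, $\hat h+tf\in\cH_2$ and
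\[
V_2-V_1\ge2t\big(\zeta(f)-\langle\hat h,f\rangle\big)-t^2\|f\|^2\ge\frac{cW}{\sqrt{\log d}} .
\]
As $V_2\ge V_1$ always, the lemma follows.
\end{proof}

\subsection{Ergodic estimates}\label{sec:erg}
From now on Assumptions~\ref{ass:reg} to~\ref{ass:id} are in force. In this subsection and the next, $g^*$ may depend on $T$, provided its $C^1$ norm stays bounded.

Let $\bar\varphi(t)=(1+t)^{-2-2\varsigma}$. For a configuration $\nu$ of points on $(-\infty,0)$, let $\langle\nu\rangle=\int\bar\varphi(-s)\,\nu(\dif s)$, summed over the $K$ types. Call a functional $F(x,\nu)$ \emph{regular} if $|F(x,\nu)|\le C(1+\langle\nu\rangle)^C$ and
\[
|F(x,\nu)-F(x',\nu')|\le C(1+\langle\nu\rangle+\langle\nu'\rangle)^C\big(|x-x'|+\langle|\nu-\nu'|\rangle\big).
\]
Products of regular functionals are regular. Since the intensities are bounded below, $\lambda_k$, $\log\lambda_k$ and their derivatives in $v$, evaluated at $(1-s)v^*(x)+sv$, are regular uniformly in $s\in[0,1]$ and $v$.

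Let $F_t$ be the value of $F$ at $t/T$ and the past of $N$ seen from $t$. Let $\bar F(x)$ be its mean at $x$ and the past of $N^x$. An \emph{error measure} of $F$ is a measure $U$ on $[0,1]$ given by one of
\[
\int f\dif U=\frac1T\int_0^Tf(\tfrac tT)F_t\dif t-\int_0^1f\bar F,\qquad
\int f\dif U=\frac1T\int_0^Tf(\tfrac tT)F_t\dif N_{k,t}-\int_0^1f\,\overline{F\lambda_k},
\]
where $\lambda_k$ is the true intensity.

\begin{lemma}\label{lem:erg}
If $F$ is regular, then $\bar F$ is bounded and $3/4$-H\"older, the total variation of $U$ is $\Op(1)$, and
\[
\E\Big(\int f\dif U\Big)^2\le C\|f\|^2/T\qquad\text{for all }f\in L^2[0,1].
\]
Suppose that $F$ also depends on $v\in\Gamma\times[0,M]$, each derivative in $v$ being regular uniformly in $v$. Then $U(x,v)=U([0,x],v)$ satisfies $\sup_{x,v}(|U|+|\nabla_vU|)=\Op(\ell/\sqrt T)$.
\end{lemma}

\begin{proof}
Construct all processes by thinning the same Poisson measures \cite{BM}. They are dominated by the stationary linear Hawkes process $\bar N$ with baselines $\sup_x\Phi_k(\mu_k(x,\eta_1^*))$ and kernel $\phi=g_+\varphi(\cdot,\eta_2^*)$. Its counts on unit intervals have moments of all orders, and so does $\int_{-\infty}^t\bar\varphi(t-s)\dif\bar N_s$. This gives the bounds on $\bar F$ and on the total variation.

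The resolvent $\Psi=\sum_{i\ge1}\phi^{*i}$ has a finite moment of order $1+\varsigma$. Indeed, that moment of $\phi^{*i}$ is at most $Ci^{2+\varsigma}r^i$ for some $r<1$.

Let $N'$ be the process restarted with empty past at time $s$. For $t\ge s$, the vector $\delta(t)=\E|\lambda_t-\lambda'_t|$ satisfies
\[
\delta(t)\le C(1+t-s)^{-1-\varsigma}+\int_s^t\phi(t-u)\delta(u)\dif u .
\]
Convolution with $\Psi$ gives $\delta(t)\le C(1+t-s)^{-1-\varsigma}$. The same bound follows for the mean of $\int_{-\infty}^t\bar\varphi(t-u)|N-N'|(\dif u)$. The value of $F$ computed from $N'$ is independent of $F_s$. By regularity, domination and H\"older's inequality,
\[
|\operatorname{Cov}(F_s,F_t)|\le C_\iota(1+t-s)^{-(1+\varsigma)\iota}\qquad\text{for every }\iota<1 .
\]
This is integrable for $\iota$ near one, so the variance of $\int f\dif U$ is at most $C\|f\|^2/T$.

For the bias, compare $N$ with $N^x$ at $x=t/T$. At times $u\in[0,t]$, the same renewal inequality holds with forcing term $C(t-u)/T+C(1+u)^{-1-\varsigma}$. It gives $\E\int_{-\infty}^t\bar\varphi(t-u)|N-N^x|(\dif u)\le C/(1+t)$. Hence $|\E F_t-\bar F(t/T)|\le C(1+t)^{-3/4}$. This is square integrable, so the bias is at most $C\|f\|/\sqrt T$. Comparing $N^x$ with $N^{x'}$, with forcing term $C|x-x'|$, gives the H\"older continuity. For the second kind of error measure, compensating $N_k$ adds a martingale of variance at most $C\|f\|^2/T$.

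For the last assertion, regard $U(x,\cdot)$ as an element of a Sobolev space $H^r(\Gamma\times[0,M])$ that embeds in $C^1$. We have shown that $\E\|U(x,\cdot)-U(x',\cdot)\|_{H^r}^2\le C|x-x'|/T$. By dyadic decomposition (the Rademacher--Menshov inequality), the maximum over a regular grid of $\lceil T\rceil$ cells has second moment $O(\ell^2/T)$. The oscillation on each cell has second moment $O(T^{-2})$, so the largest one is $\Op(T^{-1/2})$.
\end{proof}

We write $\theta=(u,h)=(\eta-\eta^*,g-g^*)$, and view it as a function from $[0,1]$ to $\R^{p+1}$. With $\lambda_k^{x*}=\lambda_k^x(v^*(x))$, define
\[
\mathfrak k(x,v)=\sum_k\E\Big[\lambda_k^{x*}\log\frac{\lambda_k^{x*}}{\lambda_k^x(v)}-\lambda_k^{x*}+\lambda_k^x(v)\Big],\qquad\mathfrak K(\theta)=\int_0^1\mathfrak k\big(x,v^*(x)+\theta(x)\big)\dif x .
\]
The function $\mathfrak k(x,\cdot)$ has bounded derivatives. At $v^*(x)$ it vanishes with its gradient, and its Hessian is $I(x)$. Note that
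\begin{equation}\label{eq:schur}
\|\theta\|_I^2:=\int_0^1\theta^\top I\theta=\|h+b\cdot u\|_w^2+u^\top\tilde Iu .
\end{equation}

\begin{lemma}\label{lem:id}
$\mathfrak K(\theta)\ge c\|\theta\|^2$ whenever $\eta\in\Gamma$ and $0\le g\le M$. Moreover $c\le w\le C$ and $\tilde I\ge c\,\mathrm{Id}$.
\end{lemma}

\begin{proof}
Fix $x$ and $v$, and let $\nu$ be the past of $N^x$. Put $\psi=y\varphi(\cdot,\eta_2)-g^*(x)\varphi(\cdot,\eta_2^*)$ and
\[
Y=\mu(x,\eta_1)-\mu(x,\eta_1^*)+\int\psi(-s)\,\nu(\dif s)\in\R^K .
\]
We have $r\log(r/r')-r+r'\ge(r-r')^2/(2\max(r,r'))$ and $\Phi_k'\ge c$. Hence $\mathfrak k\ge c\,\E[|Y|^2/(1+\langle\nu\rangle)]$.

Condition on the points before $-A$. With probability at least $1/2$, their contribution to the intensities on $[-A,0]$ is at most $C$. On this event, the intensities stay in $[c,C]$ as long as $[-A,0)$ holds at most one point. The probability of no point is then at least $c$, and so is the density of a single point of type $l$ at $-s$. Let $Y_0$ be the value of $Y$ when there is no point. Then
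\[
\mathfrak k\ge c\inf_{Y_0}\Big\{|Y_0|^2+\sum_l\int_0^A|Y_0+\psi_{\cdot l}(s)|^2\dif s\Big\}\ge c\|\psi\|_{L^2[0,A]}^2\ge c\big(|y-g^*(x)|+|\eta_2-\eta_2^*|\big)^2 .
\]
It follows that $\|\psi\|_{L^1}\le C\sqrt{\mathfrak k}$. By the Cauchy--Schwarz inequality, $\E|Y|\le C\sqrt{\mathfrak k}$. Hence $|\mu(x,\eta_1)-\mu(x,\eta_1^*)|\le C\sqrt{\mathfrak k}$. Integrating in $x$ proves the first claim. The lower bounds on $w$ and $\tilde I$ follow by taking second derivatives at $\theta=0$ and using \eqref{eq:schur}. The upper bound on $w$ is in Lemma~\ref{lem:erg}.
\end{proof}

Let $\tilde N_k$ be the compensated process. The normalised score is
\[
Z(\theta)=\frac1{\sqrt T}\sum_k\int_0^T\theta(\tfrac tT)\cdot\nabla\log\lambda_{k,t}\big(v^*(\tfrac tT)\big)\dif\tilde N_{k,t},\qquad\E Z(\theta)^2\le C\|\theta\|^2 .
\]

\begin{lemma}\label{lem:couple}
On an extension of the probability space there is a white noise $\zeta$ on $L^2(w)$ such that, whenever $m\le T^{1/4-\varepsilon'}$ for some $\varepsilon'>0$,
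\[
\sup\{|Z(0,f)-\zeta(f)|:\ f\in\cP_m,\ \|f\|\le1\}=\op(1).
\]
\end{lemma}

\begin{proof}
Let $x_i=i/\lfloor T\rfloor$. The sequence $Y_i=Z(0,\mathbf 1_{[0,x_i]})$ is a martingale whose increments have fourth moments $O(T^{-2})$. Skorokhod's embedding \cite[Theorem 14.16]{Ka} provides a Brownian motion $\mathsf B$ and stopping times $\tau_i$ with $Y_i=\mathsf B_{\tau_i}$. The conditional mean of $\tau_i-\tau_{i-1}$ given the past of $(Y,\tau)$ equals that of $(Y_i-Y_{i-1})^2$ given the past of $Y$. Also $\E(\tau_i-\tau_{i-1})^2\le4\E(Y_i-Y_{i-1})^4$.

Consider in turn $\tau_i$, the sum of these conditional means, the sum of the squared increments of $Y$, and the predictable bracket of the score at time $x_iT$. Consecutive terms of this list differ by martingales whose increments have variance $O(T^{-2})$. Doob's inequality, and Lemma~\ref{lem:erg} for the bracket, give
\[
\max_i\Big|\tau_i-\int_0^{x_i}w\Big|=\Op(\ell/\sqrt T).
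\]

Extend $f$ by $0$ and $w$ by $1$ beyond $x=1$. Let $y(\cdot)$ be the inverse of $x\mapsto\int_0^xw$. Let $x(s)=x_i$ on $(\tau_{i-1},\tau_i]$, and $x(s)=1+s-\tau_{\lfloor T\rfloor}$ afterwards. Then $\zeta(f)=\int f(y(s))\dif\mathsf B_s$ is a white noise on $L^2(w)$. The variable $\int f(x(s))\dif\mathsf B_s$ differs from $Z(0,f)$ by $O(\|f'\|/T)$ in $L^2(\Prob)$.

Let $r=\ell^2/\sqrt T$. With probability tending to one, $\sup_s|x(s)-y(s)|\le r$. On that event the difference of the two Brownian integrals equals
\[
\int\big(f(x(s))-f(y(s))\big)\mathbf 1_{|x(s)-y(s)|\le r}\dif\mathsf B_s .
\]
Its second moment is at most $C(r^2\|f'\|^2+r\|f\|_\infty^2)$. Summing over $f=L_0,\dots,L_m$ gives $O(r^2m^4+rm^2)=o(1)$.
\end{proof}

\subsection{Reduction to the Gaussian problem}\label{sec:red}
Let $m\le d\le\sqrt T$, with $m\to\infty$ and $m\le T^{1/4-\varepsilon'}$. Let $1/T\le\delta\le C\sqrt{m/T}$ and $g^\circ\in\cP_m$. A compact convex set $\cG\subset\cP_d$ of functions with values in $[0,M]$ is \emph{admissible} if
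\begin{enumerate}
\item[(S1)] each $g\in\cG$ is within $T^{-3}$ of $\cP_m$ in $C^1$ norm;
\item[(S2)] for a fixed $a>0$, $g^\circ+S\varpi\in\cG$ whenever $\max_i|\varpi_i|\le a$;
\item[(S3)] the function $e=(g^\circ-g^*)/\delta$ satisfies $|e|\le1$ and $|e'|\le m$.
\end{enumerate}
On $\R^p\times C^1[0,1]$ define the norm
\[
|(u,h)|_*=\inf\big\{|u|+\|P\|+|s|+T^2\|\varrho\|_{C^1}:\ h=P+se+\varrho,\ P\in\cP_m,\ s\in\R\big\}.
\]
Uniformly in $\theta$,
\begin{equation}\label{eq:star}
\|\theta\|\le C|\theta|_*,\qquad\|\theta\|_\infty\le Cm|\theta|_*,\qquad\|\theta'\|\le Cm^2|\theta|_*,\qquad|Z(\theta)|\le\Op(\sqrt m)|\theta|_* .
\end{equation}
For the last bound, expand $P$ on the $L_j$ and use $|Z(0,\varrho)|\le\Op(\sqrt T)\|\varrho\|_\infty$. For $g\in\cG$ we have $|\theta|_*\le C(\|\theta\|+\delta)$, and $\|g'\|_\infty\le Cm^2$ by Markov's inequality. We write $\cL(\theta)$ for $\cL(\eta,g)$, and $\partial$ for directional derivatives.

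\begin{lemma}\label{lem:exp}
Uniformly over $\eta\in\Gamma$, over $g$ in the convex hull of $\cG\cup\{g^*\}$, and over $\vartheta\in\R^p\times C^1[0,1]$,
\[
\big|\partial\cL(\theta)[\vartheta]-\sqrt TZ(\vartheta)+T\partial\mathfrak K(\theta)[\vartheta]\big|\le\op(T)\big(m^{-1/2}+\|\theta\|_\infty\big)|\theta|_*|\vartheta|_* .
\]
\end{lemma}

\begin{proof}
Expand $\nabla\mathfrak l(\dif t,v)$ and $-\nabla\mathfrak k(x,v)$ to first order at $v^*$, with integral remainder. The constant term of the first expansion gives $\sqrt TZ(\vartheta)$. Each other term of the second expansion is the stationary mean of the matching term of the first. Divided by $T$, the quantity to bound is therefore a finite sum of terms
\[
\int\vartheta_i\theta_j\dif U\qquad\text{and}\qquad\int\vartheta_i\theta_j\theta_l\ U\big(\dif x,(\eta,g(x))\big),
\]
with error measures as in Lemma~\ref{lem:erg}.

For the first kind, let $f_1,f_2$ run over $L_0,\dots,L_m,e$. The sum of the squares of these functions is $O(m^2)$ pointwise and $O(m)$ in mean. Lemma~\ref{lem:erg} gives $\E\sum_{f_1,f_2}(\int f_1f_2\dif U)^2\le Cm^3/T$. The parts involving $\varrho$ are bounded through the total variation of $U$. So these terms are $\Op(m^{3/2}/\sqrt T)|\theta|_*|\vartheta|_*$.

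For the second kind, let $f=\vartheta_i\theta_j\theta_l$ and $v(x)=(\eta,g(x))$. Integration by parts gives
\[
\int f(x)\,U(\dif x,v(x))=f(1)U(1,v(1))-\int_0^1\big\{f'(x)U(x,v(x))+f(x)g'(x)\partial_yU(x,v(x))\big\}\dif x .
\]
By \eqref{eq:star}, $|f(1)|+\|f'\|_{L^1}+\|fg'\|_{L^1}\le Cm^2\|\theta\|_\infty|\theta|_*|\vartheta|_*$. So these terms are $\Op(\ell m^2/\sqrt T)\|\theta\|_\infty|\theta|_*|\vartheta|_*$. Since $\ell m^2/\sqrt T\to0$, the lemma follows.
\end{proof}

Integrating along the segment from $0$ to $\theta$ gives, uniformly on $\Gamma\times\cG$,
\begin{equation}\label{eq:global}
\cL(\theta)-\cL(0)=\sqrt TZ(\theta)-T\mathfrak K(\theta)+\op(T)\big(m^{-1/2}+\|\theta\|_\infty\big)(\|\theta\|+\delta)^2 .
\end{equation}
On any set $\|\theta\|\le L\sqrt{m/T}$ with $L$ fixed, \eqref{eq:star} gives $\|\theta\|_\infty=o(m^{-1/2})$. Expanding $\mathfrak k$ then yields, uniformly on that set,
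\begin{align}
2\{\cL(\theta)-\cL(0)\}&=2\sqrt TZ(\theta)-T\|\theta\|_I^2+\op(\sqrt m),\label{eq:local}\\
T^{-1/2}\partial\cL(\theta)[\vartheta]&=Z(\vartheta)-\sqrt T\langle\theta,\vartheta\rangle_I+\op(1)|\vartheta|_* .\label{eq:grad}
\end{align}

\begin{lemma}\label{lem:red}
Let $\hat\theta=(\hat\eta-\eta^*,\hat g-g^*)$ maximise $\cL$ over $\Gamma\times\cG$, with $\cG$ admissible. Let $V,\hat h$ be as in \eqref{eq:gauss}. Then $\|\hat\theta\|=\Op(\sqrt{m/T})$, and
\[
\big|2\{\cL(\hat\theta)-\cL(0)\}-V\big|+\big\|\sqrt T(\hat g-g^\circ)-\hat h\big\|^2=\op(\sqrt m)+\Op(\delta\sqrt{Tm}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:global}, $\cL(\eta^*,g^\circ)-\cL(0)\ge-\Op(m)$. By \eqref{eq:global}, \eqref{eq:star} and Lemma~\ref{lem:id},
\[
\cL(\theta)-\cL(0)\le\Op(\sqrt{mT})(\|\theta\|+\delta)-cT\|\theta\|^2+\op(T)(\|\theta\|+\delta)^2 .
\]
This proves the first assertion.

Now use local coordinates $u=\sqrt T(\eta-\eta^*)$ and $h=\sqrt T(g-g^\circ)\in\cH$, with $|u|+\|h\|\le L\sqrt m$. Then $\sqrt T\theta=(u,h+\sqrt T\delta e)$. Removing the last term changes the right side of \eqref{eq:local} by $\Op(\delta\sqrt{Tm})$.

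Let $b_d=S(b(i/d))_i$. As $b$ is $3/4$-H\"older, $\|b-b_d\|_\infty\le Cd^{-3/8}$. By (S2) and convexity, for a suitable $C$,
\[
\tilde h=\frac{h+b_d\cdot u}{1+C|u|/\sqrt T}\in\cH,\qquad\|\tilde h-h\|=O(|u|).
\]
Write $Z(u,h)=Z(0,h+b_d\cdot u)+Z(u,-b_d\cdot u)$. The last term is $\Op(1)|u|$. Replacing $b$ by $b_d$ in \eqref{eq:schur} costs $O(\sqrt m\,d^{-3/8})|u|=O(m^{1/8})|u|$. Replacing $h+b_d\cdot u$ by $\tilde h$ costs $\Op(m^{3/2}/\sqrt T)$. By Lemma~\ref{lem:couple} and (S1), replacing $Z(0,\tilde h)$ by $\zeta(\tilde h)$ costs $\op(\sqrt m)$. Thus
\[
2\{\cL(\theta)-\cL(0)\}=G(\tilde h)-u^\top\tilde Iu+\Op(m^{1/8})|u|+\op(\sqrt m)+\Op(\delta\sqrt{Tm}).
\]
The two terms in $u$ add up to at most $-c|u|^2+\Op(m^{1/4})$. By concavity, $G(\tilde h)\le V-\|\tilde h-\hat h\|_w^2$. Conversely, $G(\hat h)\ge0$ and (S1) give $\|\hat h\|=\Op(\sqrt m)$, so we may evaluate the expansion at $u=0$, $h=\hat h$. Comparing this value with the value at the maximiser proves the lemma.
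\end{proof}

\subsection{Proofs of Theorems~\ref{thm:est}, \ref{thm:null} and~\ref{thm:wilks}}\label{sec:main}
The sieve $\cG_d$ satisfies (S1) with $m=\min(d,\lceil\sqrt{12n\ell}\rceil)\asymp D$. Indeed, for $\varpi\ge0$ the coordinates of $\varpi$ on the $Q_j$ are at most $\sqrt n\int S\varpi$ in absolute value. Moreover $\|L_j\|_{C^1}\le Cn^{5/2}$, and $\sigma_j\le T^{-6}$ for $j>m$.

The sieve $\tilde\cG_q$ satisfies (S1) with $m=d=q$. It satisfies (S2) if $g^\circ$ stays away from $0$ and $M$. In that case $\cH$ contains the ball of $\cP_q$ of radius $c\sqrt T/q\gg\sqrt q$. With probability tending to one, therefore,
\begin{equation}\label{eq:free}
\hat h=\zeta_q\quad\text{and}\quad V=\|\zeta_q\|_w^2\qquad\text{for }\cG=\tilde\cG_q .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
Take $g^\circ=g^*$ and $\delta=1/T$. For constant $g$, $\theta$ lies in a space of dimension $p+1$, so $|Z(\theta)|\le\Op(1)\|\theta\|$. By \eqref{eq:global}, the maximum of $\cL$ under the null hypothesis is $\cL(0)+\Op(1)$. Lemma~\ref{lem:red} then gives $\Lambda_T^d=V+\op(\sqrt D)$. Apply Theorem~\ref{thm:gauss} with $\bar\Lambda_T=\E V$.
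\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wilks}]
(ii) Since $D^2\le n\ell$, the hypothesis gives $\Delta=o(\sqrt D)$. So $\bar\Lambda_T$ may be replaced by $D$.

(i) By passing to subsequences, we may assume that $d/\ell$ is bounded or tends to infinity. In the second case $\Lambda_T^d/d\to0$ in probability. The rejection probability then tends to $0$, and the stated condition fails.

In the first case, $D\asymp d$ and $(\Lambda_T^d-D)/\sqrt{2D}$ is asymptotically standard normal. The rejection probability therefore tends to $\alpha$ if and only if $d-D=o(\sqrt d)$. Put $s=d-\log_4T$. By \eqref{eq:D} and Stirling's formula, $d-D$ is the smallest $r\ge0$ such that
\[
\log\binom{2d+1}r\ge\log\Big\{\frac{\sqrt d}T\binom{2d+1}d\Big\}=s\log4+O(1).
\]
For $r=\lfloor t\sqrt d\rfloor$ with $t>0$ fixed, the left side is equivalent to $\frac t2\sqrt d\log d$. Hence $d-D=o(\sqrt d)$ if and only if $s_+=o(\sqrt d\log d)$. When $s>0$ we have $d\asymp\ell$, which gives the stated condition.

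(iii) By Lemma~\ref{lem:gap}, the second centre exceeds the first by at least $c\sqrt{d/(\ell\log d)}$. Under the hypothesis on $d$, this is much larger than $\sqrt D\asymp(d\ell)^{1/4}$. The critical values lie within $O(\sqrt D)$ of the first centre, so the claim follows from Theorem~\ref{thm:null}.
\end{proof}

We use Jackson's theorem in its simultaneous form \cite[Chapter 8]{DL}. If $g\in C^\beta[0,1]$ with $\beta>1$, then for large $j$ there is $P\in\cP_j$ such that
\begin{equation}\label{eq:jackson}
\|g-P\|_\infty+j^{-1}\|g'-P'\|_\infty\le C_\beta\|g\|_{C^\beta}\,j^{-\beta}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Here $\log d\asymp\ell$. Let $j=\lfloor\frac12\sqrt{d\log d}\rfloor$. By \eqref{eq:aj}, $j\le D$, $j\asymp D$ and $\sigma_j\ge d^{-1/5}$. Let $g^\circ\in\cP_j$ approximate $g^*$ as in \eqref{eq:jackson}. Then (S3) holds with $\delta=\max(CD^{-\beta},1/T)=O(\sqrt{D/T})$.

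We check that the coefficients $\varpi^\circ$ of $g^\circ$ stay away from $0$ and $M$. Let $\varpi_i^1=g^\circ(i/d)$. Since $g^*\in C^{3/2}$, its Bernstein polynomial is within $Cd^{-3/4}$ of it, and so $\|g^\circ-S\varpi^1\|_\infty\le Cd^{-3/4}$. This difference lies in $\cP_j$. Lemma~\ref{lem:basis}(a) gives
\[
\max_i|\varpi_i^\circ-\varpi_i^1|\le C\sqrt n\,\sigma_j^{-1}d^{-3/4}\to0 .
\]
So Theorem~\ref{thm:gauss} applies, and both $\cG_d$ and $\tilde\cG_D$ are admissible.

The upper bound in (i) is the first assertion of Lemma~\ref{lem:red}. For minimaxity, fix $\eta=\eta^*$. The Kullback--Leibler divergence between the laws given by two rates $g_1,g_2\in\mathcal C^\beta(R)$ is at most
\[
\sum_k\E_{g_1}\int_0^T\frac{(\lambda_{k,t}^{g_1}-\lambda_{k,t}^{g_2})^2}{\lambda_{k,t}^{g_2}}\dif t\le CT\|g_1-g_2\|^2 .
\]
The standard lower bound for the $L^2$ risk \cite[\S2.6.1]{Ts} uses the model only through this inequality.

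Under the hypothesis of (ii), $\delta\sqrt T=o(\sqrt D)$. By Lemma~\ref{lem:red}, Theorem~\ref{thm:gauss} and \eqref{eq:free}, both $\sqrt T(\hat g-g^*)$ and $\sqrt T(\tilde g_D-g^*)$ are within $\op(\sqrt D)$ of $\zeta_D$. This proves (ii).

For (iii), let $u_0=\tilde I^{-1}\tilde z$, $h_0=f/w-b\cdot u_0$ and $\vartheta_0=(u_0,h_0)$. By \eqref{eq:schur},
\[
\langle(u,h),\vartheta_0\rangle_I=z\cdot u+\int fh .
\]
The stated variance is $\|\vartheta_0\|_I^2=\sup_\vartheta\langle\vartheta,\vartheta_0\rangle_I^2/\|\vartheta\|_I^2$, which is the supremum of the Cram\'er--Rao bounds.

Let $h_d=S(h_0(i/d))_i$ and $\vartheta_d=(u_0,h_d)$. Then $\|\vartheta_d-\vartheta_0\|\le Cd^{-3/8}$ and $|\vartheta_d|_*\le C$. By (S2), $g^\circ\pm ch_d\in\cG_d$ for a small $c$. With probability tending to one, $\hat\eta$ is interior, and then both directions $(0,g^\circ-\hat g)\pm c\vartheta_d$ are feasible at $\hat\theta$. Optimality and \eqref{eq:grad} give
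\[
c\,\big|\partial\cL(\hat\theta)[\vartheta_d]\big|\le\partial\cL(\hat\theta)[(0,\hat g-g^\circ)]=\Op(m)=\op(\sqrt T).
\]
By \eqref{eq:grad} again, $\sqrt T\langle\hat\theta,\vartheta_d\rangle_I=Z(\vartheta_d)+\op(1)$. Replacing $\vartheta_d$ by $\vartheta_0$ costs $\Op(\sqrt m\,d^{-3/8})=\op(1)$.

Finally, the bracket of the martingale $Z(\vartheta_0)$ tends to $\|\vartheta_0\|_I^2$ by Lemma~\ref{lem:erg}, and the sum of the fourth powers of its jumps has mean $O(1/T)$. The martingale central limit theorem concludes.
\end{proof}

\section{Proofs of Propositions~\ref{prop:test} and~\ref{prop:density}}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
(i) The proof of Theorem~\ref{thm:null}, with \eqref{eq:free}, gives $\tilde\Lambda_T^q=\|\zeta_q\|_w^2+\op(\sqrt q)$.

(ii) Take $g^\circ\in\cP_q$ from \eqref{eq:jackson}, so that $\delta\asymp q^{-\beta}$ and $T\delta^2\asymp\sqrt q$. Evaluate \eqref{eq:local} at $\eta=\eta^*$ and $g=g^\circ+\zeta_q/\sqrt T$. As $e$ is deterministic, $Z(0,e)$ and $\langle\zeta_q,e\rangle_w$ are $\Op(1)$. Hence
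\[
2\Big\{\max_{\Gamma\times\tilde\cG_q}\cL-\cL(0)\Big\}\ge q-\Op(\sqrt q).
\]
For constant $g$, $\theta$ lies in a deterministic space of dimension $p+2$, and $\|\theta\|\ge\rho_T\gg\delta$. By \eqref{eq:global} and Lemma~\ref{lem:id}, the maximum under the null hypothesis is at most $\cL(0)-cT\rho_T^2$ with probability tending to one. Since $T\rho_T^2\gg\sqrt q$, the test rejects with probability tending to one.

(iii) We use Ingster's prior \cite{IS}. Let $q=\lceil T^{2/(4\beta+1)}\rceil$ and $\gamma\in(g_-,g_+)$. Let $\psi$ be smooth and supported in $(0,1)$, with $\int\psi=0$ and $\|\psi\|=1$. For independent uniform signs $\epsilon_i$ and $\rho=\rho_T$, put
\[
g=\gamma+\rho\sum_{i=1}^q\epsilon_i\psi(qx-i+1).
\]
These functions lie in $\mathcal C^\beta(R)$, at distance $\rho$ from the constants.

The intensity at time $t$ depends on $g$ only through $g(t/T)$. The likelihood ratio of the mixture to $(\eta^*,\gamma)$ is therefore $\prod_i\frac12(e^{l_i(\rho)}+e^{l_i(-\rho)})$, where $l_i(s)$ is the log-likelihood ratio on the $i$th block for amplitude $s$. Blocks have length $\tau=T/q$, and $\rho^2\tau\le1$.

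Under the null hypothesis, the derivatives of $l_i$ up to order four are $O(\tau)$ in $L^4(\Prob)$, uniformly on $[-\rho,\rho]$. Also $l_i'(0)$ is a martingale integral of size $O(\sqrt\tau)$ in $L^4(\Prob)$, and $\E l_i''(0)=-\E l_i'(0)^2$. Write $l_i(\pm\rho)=\pm A_i+A_i'$. Then
\[
A_i=\rho l_i'(0)+O(\rho^3\tau),\qquad A_i'=\tfrac12\rho^2l_i''(0)+O(\rho^4\tau)
\]
in $L^4(\Prob)$. Since $\log\cosh x\ge x^2/2-x^4/12$, the Kullback--Leibler divergence of the null law from the mixture is at most
\[
\sum_i\E\big[-A_i'-\tfrac12A_i^2+\tfrac1{12}A_i^4\big]\le Cq\rho^4\tau^2=C\rho^4T^2/q\to0 .
\]
Pinsker's inequality concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
The estimator maximises the concave function $\cL(g)=\sum_t\log g(X_t)-T\int g$ over the cone $S(\R_+^n)$. Take $w=1/g^*$, $M=1+\max g^*$, and the largest $\Xi_d$ allowed by \eqref{eq:Xi}. Let $m,g^\circ,\delta$ be as in the proof of Theorem~\ref{thm:est}.

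Consider the elements of the cone for which $h=\sqrt T(g-g^\circ)$ satisfies $\|h\|\le L\sqrt m$. Their integrals are bounded, so they satisfy (S1), and $\|g-g^*\|_\infty=o(1)$ uniformly. In particular they lie in $\cG_d$. With $f=g-g^*$,
\[
2\{\cL(g)-\cL(g^*)\}=2\sqrt TZ(f)-(1+o(1))\sum_t\frac{f^2}{g^{*2}}(X_t),\qquad Z(f)=\frac1{\sqrt T}\sum_t\Big(\frac f{g^*}(X_t)-\int f\Big).
\]
The second-moment bound in the proof of Lemma~\ref{lem:exp} shows that the sum of squares is $T\|f\|_w^2+\op(m)$.

The process $Z(f)$ has the covariance of $\zeta(f)-\zeta(g^*)\int f$. Zhai's theorem \cite[Theorem 1.1]{Zh} states that the normalised sum of $T$ independent, identically distributed, centred vectors in $\R^r$ with norms at most $\mathsf b$ is within quadratic Wasserstein distance $5\sqrt r\,\mathsf b(1+\log T)/\sqrt T$ of the Gaussian law with the same covariance. For $(Z(L_j))_{j\le m}$ this distance is $O(m^{3/2}\ell/\sqrt T)=o(1)$. We may thus couple $Z$ and $\zeta$ so that $Z-\zeta$ has norm $\Op(1)$ on $\cP_m$. Hence
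\[
2\{\cL(g)-\cL(g^*)\}=G(h)+\op(m)+\Op(\delta\sqrt T)(\|h\|+\sqrt m),
\]
where the $\Op$ term does not depend on $L$.

On the sphere $\|h\|=L\sqrt m$ we have $G(h)\le\Op(1)Lm-cL^2m$. For large $L$, with probability close to one, $\cL$ is therefore smaller on this sphere than at $g^\circ$. By concavity, every maximiser lies inside the sphere, which is the first claim.

If $\delta\sqrt T=o(\sqrt m)$, the whole error is $\op(m)$. Since $G(h)\le V-\|h-\hat h\|_w^2$, the likelihood ratio is $V+\op(D)$ and $\|\sqrt T(\hat g-g^*)-\hat h\|^2=\op(D)$. Theorem~\ref{thm:gauss} concludes.
\end{proof}

\end{document}
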